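# Almost Quadratic Policy Iteration for Multi-Factor Real Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dianetti, Ferrari and Xu learn the exercise boundary of an entropy-regularized real option by a policy iteration that moves the boundary itself. They prove convergence, without a rate, for one geometric Brownian factor, and expect this to extend to higher dimensions. We show that their update does not extend: with two or more factors it can overshoot irreversibly from initial boundaries arbitrarily close to the optimal one. We then construct a two-sided, smoothed iteration that starts from the myopic rule and converges with any prescribed order $q<2$. It reaches accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ policy evaluations, in any dimension, for possibly degenerate diffusions, and for all temperatures at once, including zero. We assume smooth data, a monotonicity condition and, for variable coefficients, a lower bound on the discount rate. Smoothness of the free boundary is deduced from the iteration. A model-free version needs $\varepsilon^{-2-\gamma}$ simulated paths, for any $\gamma>0$.

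## 1. Introduction

A firm that may abandon a project must decide how bad conditions have to become before it leaves. Real option theory answers with an exercise boundary [13]. Outside a few one-factor models this boundary has to be computed or learned, and policy iteration is the natural tool. For Markov decision processes, policy iteration is a form of Newton's method [29], and one would like the same speed for exercise boundaries. In continuous time, however, greedy improvement stalls, because comparing "stop" with "continue for an instant" need not move a suboptimal boundary.

Dianetti, Ferrari and Xu [10, 11] proposed a way around this. They randomize the exercise time and reward its cumulative residual entropy. A policy is then a reflection boundary $y=g(x)$, where $y$ is the probability of not having exercised. Following Kumar and Muthuraman [23], they improve $g$ by lowering it until a second derivative of its value vanishes. Convergence is proved in [11] for one geometric Brownian factor, and only policy improvement is proved in [10] for several factors. Section 4 of [11] states the expectation that the one-factor results extend to higher dimensions. The authors identify the regularity of the successive boundaries as a main difficulty.

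We answer this question in three steps.

First, the one-sided update fails in every dimension $d\ge2$, already for geometric Brownian factors (Theorem 4.1). A misplaced piece of the boundary lowers the value near the pieces that are correctly placed. The update reads this as a reason to move those pieces too, and it can never move them back.

Second, and this is our main result, we give an iteration whose error after $k$ rounds is at most $C\,2^{-q^{k-k_1}}$, for any chosen $q<2$ (Theorem 4.3). It needs no initial guess, no model-dependent tuning and no ellipticity. The key estimate is that a two-sided update has an error quadratic in the error of the current boundary and of its gradient (Lemma 5.4). Smoothing between updates pays for the lost derivative. This requires the optimal boundary to be smooth, which we prove by applying the same update to mollifications of the optimal boundary (Theorem 3.5).

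Third, the update can be estimated from observed returns and exercise times. In $O(\log\log(1/\varepsilon))$ batches with $\varepsilon^{-2-\gamma}$ paths in total, it learns the boundary to accuracy $\varepsilon$ and yields an $O(\varepsilon^2)$-optimal policy (Theorem 4.5).

**Related literature.** When the stopping intensity is the control, policy iteration converges for a fixed regularization [6, 14], at a factorial rate in [5]. The limit is then a biased value. The closest result that removes the bias is due to Wang and Zhou [30]. They raise a cap on the intensity during the iteration and obtain the sharp rate $1/k$ for linearly growing caps. Their horizon is finite and their assumptions are much weaker than ours. For obstacle problems on a grid, the iteration bounds for Howard's algorithm in [3] grow with the number of nodes. A direct boundary method based on an integral equation appears in [9]. We know of no earlier superlinear rate for policy iteration towards the exact solution of a multidimensional continuous-time stopping problem.

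Smoothness of free boundaries is classical for elliptic operators [4, 21], and is known for several geometric Brownian models [19, 24]. Kolmogorov operators are studied in [18, 26]. Probabilistic arguments give Lipschitz boundaries [8] and, in one space dimension, $C^1$ boundaries [7]. These results do not cover our operators, so we prove the regularity we need.

Several ingredients are borrowed. The index description of the optimal control is in the tradition of [1, 2, 20]. The ratio form of our update is related to Dinkelbach's method [12]. Newton-type updates of a trial free boundary go back to Garabedian [16], and alternating Newton steps with smoothing is the Nash–Moser device [25]. Our blow-up argument follows the strategy of [4], and the linear estimates use elliptic regularization as in [27].

Section 2 sets up the problem and Section 3 describes its solution. Section 4 presents the algorithms. All proofs are in Section 5, and Section 6 concludes.

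## 2. The multi-factor entropy-regularized real option problem

Let $W$ be a $d'$-dimensional Brownian motion, and let $\mathcal T$ be the set of $[0,\infty]$-valued stopping times of its augmented filtration. The logarithms of the economic factors solve
$$dX^x_t=b(X^x_t)\,dt+\sigma(X^x_t)\,dW_t,\qquad X^x_0=x\in\mathbb R^d .$$
Put $a=\sigma\sigma^\top$ and $\mathcal L=\frac12\operatorname{tr}(aD^2)+b\cdot\nabla$. The matrix $a$ may be singular. The profit rate is $\pi=e^h$, the exit payoff is $\kappa>0$ and the discount rate is $\rho>0$. Up to the additive constant $\kappa$, the classical value is
$$V(x)=\sup_{\tau\in\mathcal T}\mathbb E\int_0^\tau e^{-\rho t}\big(\pi(X^x_t)-\rho\kappa\big)\,dt. \tag{2.1}$$

Write $\|\cdot\|$ for the supremum norm, and set
$$\rho_0=\rho-\sup(\mathcal L\pi/\pi)^+,\qquad \beta=\|Db\|+\|D^2a\|+\|D\sigma\|^2+\|D\sigma\|\,\|\sigma^\top\nabla h\|.$$
The following assumption is in force throughout.

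**Assumption 2.1.**

1. The functions $b$, $\sigma$ and $\nabla h$ are smooth and bounded, with bounded derivatives of all orders.
2. $\rho_0>K_0\beta$, where $K_0=K_0(d,d')$ is fixed in the proof of Lemma 5.1.

For geometric Brownian factors $\beta=0$, so every condition of the form $\rho_0>K\beta$ reduces to $\rho_0>0$.

Following [10, 11], a randomized exercise rule is an adapted, nonincreasing, càdlàg process $Y\ge0$ with $Y_{0-}=y\in[0,1]$. At temperature $\lambda>0$ the regularized value is
$$V^\lambda(x,y)=\sup_Y\ \mathbb E\int_0^\infty e^{-\rho t}\Big(\big(\pi(X^x_t)-\rho\kappa\big)Y_t-\lambda Y_t\log Y_t\Big)dt. \tag{2.2}$$
Reflection at a boundary $g$ is the rule $Y_t=y\wedge\inf_{s\le t}g(X^x_s)$. We denote its value by $V^\lambda_g$.

## 3. The solution to the entropy-regularized problem

For $\tau\in\mathcal T$ and $c\in\mathbb R$ let
$$U(x,\tau)=\mathbb E\int_0^\tau e^{-\rho t}\pi(X^x_t)\,dt,\qquad A(\tau)=\mathbb E\int_0^\tau e^{-\rho t}dt,\qquad J(x,c;\tau)=U(x,\tau)-e^cA(\tau).$$
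Define
$$v(x,c)=\sup_\tau J(x,c;\tau),\qquad \Gamma(x)=\sup_{A(\tau)>0}\log\frac{U(x,\tau)}{A(\tau)} .$$
Thus $e^\Gamma$ is the Gittins index of the profit stream, and $v(x,c)>0$ exactly when $\Gamma(x)>c$.

We parametrize policies by continuous functions $H:\mathbb R^d\to\mathbb R$. Let $\tau^H_{x,c}=\inf\{t\ge0:H(X^x_t)\le c\}$. Write $U^H(x,c)$, $A^H(x,c)$ and $u^H(x,c)$ for the values of $U$, $A$ and $J$ at this stopping time. The associated reflection boundary is
$$g^H(x)=1\wedge\exp\Big(\frac{e^{H(x)}-\rho\kappa}{\lambda}-1\Big).$$
Finally, let $y^\lambda=e^{-1-\rho\kappa/\lambda}$, and let $c(z)=\log(\rho\kappa+\lambda(1+\log z))$ for $z>y^\lambda$.

**Proposition 3.1.** *The function $\Gamma$ is Lipschitz, $D^2\Gamma\ge-CI$ in distributions, and $h\le\Gamma\le h+C$. Moreover $v=u^\Gamma$, and reflection at $g_\lambda:=g^\Gamma$ is optimal in (2.2). For every continuous $H$ and $y\ge y^\lambda$,*
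$$V^\lambda_{g^H}(x,y)=V^\lambda(x,y^\lambda)+\int_{y^\lambda}^y u^H(x,c(z))\,dz, \tag{3.1}$$
*while $V^\lambda_{g^H}=V^\lambda$ for $y\le y^\lambda$.*

In [11] the profit increases with the single factor. The multi-factor counterpart is that some direction of the noise increases the index.

**Assumption 3.2.** There is a bounded Lipschitz function $\theta:\mathbb R^d\to\mathbb R^{d'}$ such that $\nabla\Gamma\cdot\sigma\theta\ge1$ almost everywhere.

This can be checked on the data.

**Proposition 3.3.** *Assumption 3.2 holds in each of the following cases.*

*(i) For some bounded Lipschitz $\theta$, we have $\nabla h(X^x_t)\cdot D_xX^x_t\,\sigma(x)\theta(x)\ge1$ almost surely for all $t$ and $x$. For constant $b$ and $\sigma$, it suffices that $\nabla h\cdot\sigma\theta\ge1$ for a constant vector $\theta$.*

*(ii) $\inf|\sigma^\top\nabla h|>0$, and $\rho$ is large enough in terms of $b$, $\sigma$ and $h$.*

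**Remark 3.4 (Examples).** Let $e^{X^1},\dots,e^{X^d}$ be correlated geometric Brownian motions with growth rates below $\rho$. Suppose that some vector $\sigma\theta$ has positive entries, which is automatic if $a$ is invertible. Then both assumptions hold for $\pi(x)=\sum_iw_ie^{p_ix_i}$ with $w_i>0$ and $p_i\in(0,1)$. They also hold for the Cobb–Douglas profit $e^{p\cdot x}$ with $p_i>0$ and $\sum_i p_i<1$. Case (ii) allows variable coefficients, with no rank or bracket condition.

Assumption 3.2 is in force in all the theorems below.

**Theorem 3.5 (Smoothness of the boundary).** *For every $n\ge2$ there is $K_n=K_n(d,d')$ such that, if $\rho_0>K_n\beta$, then $\Gamma$ has bounded continuous derivatives of orders $1,\dots,n$.*

## 4. The reinforcement learning algorithm

### 4.1. The one-sided update

Let $\mathbf e$ be a direction with $\mathbf e\cdot\nabla\Gamma>0$. With $\partial_x$ read as $\partial_{\mathbf e}$, the update of [11] is
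$$\tilde g(x)=\begin{cases}\max\{y<g(x):\ \partial_{\mathbf e}\partial_yV^\lambda_g(x,y)=0\}&\text{if }\partial_{\mathbf e}\partial_yV^\lambda_g(x,g(x)-)<0,\\ g(x)&\text{otherwise.}\end{cases}\tag{4.1}$$
The multidimensional update of [10] is (4.1) with $-\partial_y^2$ in place of $\partial_{\mathbf e}\partial_y$. Neither rule can raise the boundary, so both must start above $g_\lambda$.

**Theorem 4.1 (Failure in higher dimensions).** *Let $d\ge2$, let $b$ and $\sigma$ be constant, and let $a$ be invertible. For every $j$ there are smooth functions $H>\Gamma$, with $H-\Gamma$ arbitrarily small in $C^j(\mathbb R^d)$, that have the following property. For some $x_0$ and $\eta'>0$, the iterates of either rule from $g_0=g^H$ satisfy*
$$g_k(x_0)\le g_\lambda(x_0)-\eta',\qquad V^\lambda_{g_k}(x_0,1)\le V^\lambda(x_0,1)-\eta'$$
*for all $k\ge1$ for which they are defined.*

### 4.2. Model-based analysis

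Our update is
$$\mathcal N(H)(x)=\limsup_{j\to\infty}\ \log\frac{U^H}{A^H}\big(x,H(x)-1/j\big). \tag{4.2}$$
By the definition of $\Gamma$, we always have $\mathcal N(H)\le\Gamma$.

To compare it with (4.1), let $g=g^H$, and let $T_g(x,y)=\mathbb E\int_0^\infty e^{-\rho t}Y_t\,dt$ be the discounted lifetime under reflection at $g$. For the boundaries of Lemma 5.5, and where $g(x)<1$, formulas (3.1) and (5.5) give
$$g^{\mathcal N(H)}(x)=1\wedge\Big[g(x)\exp\Big(\frac{\partial_y^2V^\lambda_g}{\lambda\,\partial_y^2T_g}(x,g(x)-)\Big)\Big].$$
Thus the update reads the same second derivative as [10], but it can move the boundary in both directions.

Fix $q\in(1,2)$ and an integer $n>1/(2-q)$. Let $\varphi$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,n-1$. Let $S_\delta$ be convolution with $\delta^{-d}\varphi(\cdot/\delta)$.

**Theorem 4.2 (Policy improvement).** *Let $\rho_0>K_n\beta$. There are $\varepsilon_*>0$ and $C$ with the following property. If $\varepsilon\le\varepsilon_*$, $F$ is Borel, $\|F-\Gamma\|\le2\varepsilon$, and $H=S_\delta F$ with $\delta=\varepsilon^{1/n}$, then*
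$$\|H-\Gamma\|\le C\varepsilon,\qquad 0\le\Gamma-\mathcal N(H)\le C\varepsilon^{2-1/n}\le\tfrac12\varepsilon^q .$$

To obtain global convergence, we run a slow safeguard alongside. It is Howard's algorithm for stopping at Poisson times [15, 29]. In epoch $m=1,2,\dots$, exercise is allowed only at the jumps of an independent Poisson process of rate $m$. Start from the rule that never stops. Compute its value $w(x,c)$ for the running reward $\pi-e^c$, replace it by the rule that stops on $\{w\le0\}$, and repeat this improvement $m^2$ times. Then output the function
$$x\mapsto h(x)\vee\sup\{c\in\mathbb Q:w(x,c)>0\}.$$
Let $G_k$ be the latest output available after $k$ evaluations, with $G_k=h$ before the first output.

> **Algorithm 1 (Smoothed two-sided policy iteration).** Set $\Gamma_0=h$ and $\varepsilon_0=1/2$. For $k=0,1,\dots$:
>
> 1. Smooth: $H_k=S_{\delta_k}\Gamma_k$, where $\delta_k=\varepsilon_k^{1/n}$.
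> 2. Evaluate $U^{H_k}$ and $A^{H_k}$, and perform one evaluation of the safeguard.
> 3. Improve: $\Gamma_{k+1}=\max\{\Gamma_k,\ \mathcal N(H_k),\ G_{k+1}\}$.
> 4. If $\|\Gamma_{k+1}-\Gamma_k\|\le\varepsilon_k$, set $\varepsilon_{k+1}=\varepsilon_k^q$. Otherwise set $\varepsilon_{k+1}=\frac12(k+1)^{-1/7}$.

As in [11], a policy evaluation computes the value of one policy on the whole extended state space.

**Theorem 4.3 (Policy convergence).** *Let $\rho_0>K_n\beta$. There are $k_1$ and $C$, independent of $\lambda$ and $\kappa$, such that for $k\ge k_1$ and $\eta_k=2^{-q^{k-k_1}}$,*
$$\|H_k-\Gamma\|\le C\eta_k,\qquad \|g^{H_k}-g_\lambda\|\le C\Big(1+\frac{\rho\kappa}\lambda\Big)\eta_k,\qquad 0\le V^\lambda-V^\lambda_{g^{H_k}}\le C(\rho\kappa+\lambda)\eta_k^2 .$$
*Moreover, the hitting time of $\{H_k\le\log(\rho\kappa)\}$ is $C\rho\kappa\,\eta_k^2$-optimal for the unregularized problem (2.1), from every initial state.*

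**Remark 4.4.** Accuracy $\varepsilon$ thus takes $\log_q\log(1/\varepsilon)+O(1)$ rounds. The constants depend on the model and on the dimension. They are not explicit, since one step in the proof of Theorem 3.5 uses compactness. Algorithm 1 does not use them.

### 4.3. Model-free implementation

Now suppose that $b$, $\sigma$ and $h$ are unknown. Given $H$ and $(x,c)$, a simulator runs an independent path up to $\tau=\tau^H_{x,c}$. It returns only $\int_0^\tau e^{-\rho t}\pi(X^x_t)\,dt$ and $\int_0^\tau e^{-\rho t}dt$.

> **Algorithm 2 (Sample-based iteration).** Obtain a rough estimate $F$ of $\Gamma$ by testing a fixed finite family of rules. Then repeat:
>
> 1. Set $H=S_\delta F$.
> 2. On a grid of mesh $\delta^2$, estimate $U^H$ and $A^H$ at the levels $H(x)-i\delta^2$, $1\le i\le2n+1$, by medians of means.
> 3. Compute $\log(\partial_cU^H/\partial_cA^H)$ at $c=H(x)$ by one-sided finite differences. Let $F$ be its piecewise polynomial interpolant.

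The schedules are given in Section 5.7. They use bounds on the constants of Section 5, but no values of the coefficients. We write $B_R$ for the ball of radius $R$ about the origin.

**Theorem 4.5 (Sample complexity).** *Let $\gamma,R>0$, and let $n\ge3$ satisfy $n>(2d+6)/\gamma$. Assume $\rho_0>K_n\beta$ and $\sup\mathcal L(\pi^2)/\pi^2<2\rho$. For all small $\varepsilon$, Algorithm 2 uses at most $\varepsilon^{-2-\gamma}$ paths, in $O(\log\log(1/\varepsilon))$ batches. With probability at least $1-\varepsilon$, it returns $H$ such that*
$$|H-\Gamma|\le C\varepsilon\ \text{ on }B_R,\qquad V^\lambda-V^\lambda_{g^H}\le C\varepsilon^2\ \text{ on }B_R\times[0,1].$$

## 5. Detailed proofs

The symbols $\lesssim$ and $\asymp$ hide constants that are independent of $x$, $c$, $\tau$ and the small parameters. Since $h$ is Lipschitz, the values of $\pi$ on any unit ball are comparable. Also $\mathbb E[e^{-\rho t}\pi(X^x_t)]\le e^{-\rho_0t}\pi(x)$, which justifies the limits $t\to\infty$ in Itô's formula below.

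### 5.1. Proofs of Propositions 3.1 and 3.3

**Lemma 5.1.** *For every $\tau\in\mathcal T$ and $j=0,1,2$, the weak derivatives of $U(\cdot,\tau)$ satisfy $|D_x^jU(x,\tau)|\lesssim\pi(x)A(\tau)$. Moreover, $e^{-\rho t}\pi(X^x_t)|X^x_t-X^{x'}_t|^2$ is a supermartingale.*

*Proof.* Let $\dot X$ and $\ddot X$ be the first two derivatives of the flow in a unit direction. For small $\eta>0$ put
$$\Psi=(1+|\dot X|^4+\eta^2|\ddot X|^2)^{1/2},\qquad M=\frac{\pi(X)\Psi}{\pi(x)\Psi_0}.$$
Itô's formula gives $dM=M(\alpha\,dt+\alpha'\cdot dW)$, with $\alpha,\alpha'$ bounded and
$$\alpha\le\rho-\rho_0+K_0\beta+O(\eta).$$
The second derivatives of $b$ and $\sigma$ enter only the $O(\eta)$ term. Fix $\eta$ so that $\alpha\le\rho-2\rho_1$ for some $\rho_1>0$.

The process $e^{-\rho t}(M_t-1-\log M_t)$ is nonnegative, starts at zero, and has drift at most $e^{-\rho t}(C-\rho_1M_t)$. By localization,
$$\mathbb E\int_0^\tau e^{-\rho t}M_t\,dt\lesssim A(\tau).$$
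The directional derivatives of $x\mapsto\pi(X^x_t)$ of order at most two are $\lesssim\pi(x)M_t$, which proves the first claim. The process in the second claim is nonnegative and has relative drift at most $-\rho_0+K_0\beta$, after enlarging $K_0$ if necessary. ∎

*Proof of Proposition 3.1.* Deterministic times $\tau\downarrow0$ give $\Gamma\ge h$. Taking suprema in Lemma 5.1 gives
$$e^\Gamma+|\nabla e^\Gamma|\lesssim\pi,\qquad D^2e^\Gamma\ge-C\pi I. \tag{5.1}$$
The claims on $\Gamma$ follow, and $v$ is continuous for the same reason.

By the general theory of optimal stopping [28, Chapter I], the process $e^{-\rho t}v(X_t,c)+\int_0^te^{-\rho s}(\pi(X_s)-e^c)\,ds$ is a supermartingale. It is a martingale up to the hitting time of $\{v(\cdot,c)=0\}=\{\Gamma\le c\}$, and this time is optimal. So $v=u^\Gamma$.

For a randomized rule $Y$, put $\tau(z)=\inf\{t:Y_t\le z\}$. By Fubini's theorem its payoff is
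$$\int_0^y\Big(U(x,\tau(z))-\big(\rho\kappa+\lambda(1+\log z)\big)A(\tau(z))\Big)dz. \tag{5.2}$$
For $z<y^\lambda$ the integrand is maximized by $\tau(z)=\infty$. For $z>y^\lambda$ it is maximized by $\tau^\Gamma_{x,c(z)}$. Reflection at $g^H$ has $\tau(z)=\infty$ and $\tau(z)=\tau^H_{x,c(z)}$ in these two cases. This proves the remaining claims. ∎

*Proof of Proposition 3.3.* It suffices to show $\sigma\theta\cdot\nabla_xU\ge U$ for every $\tau$. Then each $\log U(\cdot,\tau)$, and hence $\Gamma$, grows at rate at least one along the flow of $\sigma\theta$. In case (i) this inequality is immediate.

In case (ii) take $\theta=2\sigma^\top\nabla h/|\sigma^\top\nabla h|^2$. Let $\dot X$ be the derivative of the flow in the direction $\sigma(x)\theta(x)$, and put
$$Z=\frac{\pi(X)}{\pi(x)}\big(\nabla h(X)\cdot\dot X-1\big),\qquad \Delta=|X-x|^2+|\dot X-\dot X_0|^2+\Big(\frac{\pi(X)}{\pi(x)}-1\Big)^2.$$
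Then $|Z-1|\le C(\sqrt\Delta+\Delta)$ and $\Delta_0=0$, and the drift of $\Delta$ is at most $C(1+\Delta)$. Here $C$ does not depend on $\rho$. Hence $(\rho-C)\,\mathbb E\int_0^\tau e^{-\rho t}\Delta_t\,dt\le CA(\tau)$. For large $\rho$, the Cauchy–Schwarz inequality gives
$$\sigma\theta\cdot\nabla_xU-U=\pi(x)\,\mathbb E\int_0^\tau e^{-\rho t}Z_t\,dt\ge0.\qquad∎$$

### 5.2. The quadratic estimate

**Lemma 5.2.** *With $s=(\Gamma(x)-c)^+\wedge1$,*
$$A^\Gamma(x,c)\asymp s,\qquad e^cs^2\lesssim v(x,c)\lesssim\pi(x)s^2,\qquad |A^\Gamma(x,c)-A^\Gamma(x,c')|\lesssim|c-c'| .$$

*Proof.* For $c'<c$, testing each problem with the optimal time of the other gives
$$(e^c-e^{c'})A^\Gamma(x,c)\le v(x,c')-v(x,c)\le(e^c-e^{c'})A^\Gamma(x,c'). \tag{5.3}$$
Thus $v(x,c)=\int_c^\infty e^rA^\Gamma(x,r)\,dr$.

*Step 1: Lower bounds.* By (5.1), $(\mathcal L-\rho)(e^\Gamma-e^c)\ge-C\pi$. The same holds for standard mollifications of $e^\Gamma$. Itô's formula up to $\tau^\Gamma_{x,c}$ and Lemma 5.1 therefore give, for $c<\Gamma(x)$,
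$$e^{\Gamma(x)}-e^c\lesssim U^\Gamma(x,c)\lesssim\pi(x)A^\Gamma(x,c).$$
So $A^\Gamma\gtrsim s$, and $v\gtrsim e^cs^2$ by integration.

*Step 2: Upper bounds.* Only small $s>0$ need be considered. Put $c'=c-s$ and $x'=x-3s\,\sigma(x)\theta(x)$. Assumption 3.2 gives $\Gamma(x')\le\Gamma(x)-3s+Cs^2\le c'$, so $v(x',c')=0$.

Fix a small $\eta>0$. If $|z-x|\le\eta s$, we use the time $\tau^\Gamma_{x,c}$ at the point $z$. Lemma 5.1 gives
$$v(z,c')\ge v(x,c)+\big(e^c-e^{c'}-C\eta s\,\pi(x)\big)A^\Gamma(x,c)\ge v(x,c).$$
Moreover,
$$X^{x'}_{s^2}-x=\sigma(x)\big(W_{s^2}-3s\theta(x)\big)+O_{L^2}(s^2).$$
Hence $|X^{x'}_{s^2}-x|\le\eta s$ with probability at least some $p_0>0$, uniformly in $x$ and in small $s$. The supermartingale property yields
$$0=v(x',c')\ge-e^{c'}s^2+e^{-\rho s^2}p_0\,v(x,c).$$
Thus $v\lesssim\pi s^2$. Now (5.3), with $c'=c-s$, gives $A^\Gamma\lesssim s$.

*Step 3: Dependence on $c$.* For $c'<c$ and $\tau=\tau^\Gamma_{x,c}$, the strong Markov property gives
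$$A^\Gamma(x,c')-A^\Gamma(x,c)=\mathbb E[e^{-\rho\tau}A^\Gamma(X_\tau,c')]\lesssim c-c'.\qquad∎$$

**Lemma 5.3.** *Let $0<\eta\le1$. Suppose that $\tau\le\tau^\Gamma_{x,c-\eta}$, and that $\Gamma(X^x_\tau)\le c+\eta$ on $\{\tau<\infty\}$. Then $v(x,c)-J(x,c;\tau)\lesssim e^c\eta^2$. In particular, $\|H-\Gamma\|\le\eta$ implies $0\le v-u^H\lesssim e^c\eta^2$.*

*Proof.* The martingale property gives $J(x,c-\eta;\tau)=v(x,c-\eta)-\mathbb E[e^{-\rho\tau}v(X_\tau,c-\eta)]$. By (5.3),
$$v(x,c)-J(x,c;\tau)\le(e^c-e^{c-\eta})\big(A^\Gamma(x,c-\eta)-A^\Gamma(x,c)\big)+\mathbb E[e^{-\rho\tau}v(X_\tau,c-\eta)].$$
Both terms are $\lesssim e^c\eta^2$ by Lemma 5.2, since $\pi(X_\tau)\le e^{c+\eta}$. ∎

For $\delta\in(0,1]$, call a smooth function $H$ *$\delta$-regular* if $\|D^jH\|\le C_j\delta^{1-j}$ for all $j\ge1$. Here $(C_j)$ is a fixed sequence, on which our constants may depend. Since $\Gamma$ is Lipschitz, $S_\delta F$ is $\delta$-regular whenever $\|F-\Gamma\|\le\delta$.

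**Lemma 5.4.** *There is $\omega_0>0$ with the following property. Let $H$ be $\delta$-regular, let $\|H-\Gamma\|\le\varepsilon$ with $0<\varepsilon\le\omega_0\delta$, and put $\ell=\|\nabla(H-\Gamma)\|$. Then:*

*(a) $\ell\lesssim\sqrt{\varepsilon/\delta}$ and $|\sigma^\top\nabla H|\gtrsim1$;*

*(b) $A^H(x,H(x)-s)\gtrsim s$ for $0\le s\le\delta$;*

*(c) $0\le\Gamma-\mathcal N(H)\lesssim\ell^2r+\varepsilon^2/r$ for every $r\in[\varepsilon,\delta]$.*

*Proof. Step 1: Proof of (a).* The function $f=\Gamma-H$ satisfies $|f|\le\varepsilon$ and $D^2f\ge-CI/\delta$. Moving a distance $t$ along its gradient gives $t|\nabla f|\le2\varepsilon+Ct^2/\delta$. Take $t=\sqrt{\varepsilon\delta}$. For small $\omega_0$, Assumption 3.2 then gives $\nabla H\cdot\sigma\theta\ge1/2$.

*Step 2: Two barriers.* Fix $x$ and $s\in(0,\delta]$. Put $c=H(x)-s$, $\tau=\tau^H_{x,c}$ and $S=H-c$. Note that $|\mathcal LS|\lesssim1/\delta$.

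For a large constant $\Lambda$, part (a) gives $(\mathcal L-\rho)(e^{\Lambda S/\delta}-1)\ge0$ on $\{0\le S\le\delta\}$. So the discounted probability of reaching $\{S=\delta\}$ before $\tau$ is $\gtrsim s/\delta$. On that set, $A^H(\cdot,c)\ge A^\Gamma(\cdot,c+\varepsilon)\gtrsim\delta$. This proves (b).

Let $\vartheta_r$ be the exit time from the ball $B_r(x)$. For $r\le\delta$ and $\Lambda$ large, the function
$$\psi(z)=|z-x|^2/r^2+\Lambda\big(1-e^{-\Lambda S(z)/r}\big)$$
satisfies $\mathcal L\psi\le0$ on $B_r(x)\cap\{0<S<r/\Lambda\}$. It is nonnegative there, and at least one on the part of the boundary where $S>0$. Therefore
$$\mathbb P(\vartheta_r<\tau)\lesssim s/r. \tag{5.4}$$
This bound is trivial if $s\ge r/\Lambda$.

*Step 3: Proof of (c).* Put $c_*=\Gamma(x)$. For $R\in[0,\infty]$, let $\tau_R$ follow $\tau$ inside $B_R(x)$ and act optimally afterwards:
$$\tau_R=\tau\ \text{ on }\{\tau\le\vartheta_R\},\qquad \tau_R=\inf\{t\ge\vartheta_R:\Gamma(X_t)\le c_*\}\ \text{ on }\{\tau>\vartheta_R\}.$$
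Then $\tau_0=0$ and $\tau_\infty=\tau$. On the closure of $B_R(x)$,
$$|(\Gamma-c_*)-(H-c)|\le\eta_R:=s+\min(\ell R,2\varepsilon).$$

Let $R<R'$. The times $\tau_R$ and $\tau_{R'}$ agree unless $\vartheta_R<\tau$. On that event, restart the process at $\vartheta_R$. Then $\tau_R$ is optimal at level $c_*$, and $\tau_{R'}$ satisfies the hypotheses of Lemma 5.3 with $\eta=\eta_{R'}$, for $s$ small. Hence
$$J(x,c_*;\tau_R)-J(x,c_*;\tau_{R'})\lesssim e^{c_*}\eta_{R'}^2\,\mathbb P(\vartheta_R<\tau).$$

Take $s<r$, and choose dyadic radii $r_i=2^ir_0$, $0\le i\le I$, with $r_0\in[s,2s)$ and $r_I=r$. Summing along $0,r_0,\dots,r_I,\infty$ and using (5.4), we get
$$-e^{-c_*}J(x,c_*;\tau)\lesssim s^2+\sum_{i<I}(s+2\ell r_i)^2\frac{s}{r_i}+(s+2\varepsilon)^2\frac sr\lesssim s\Big(s+\ell^2r+\frac{\varepsilon^2}r\Big).$$
Dividing by $A(\tau)\gtrsim s$ gives
$$\frac{U(x,\tau)}{A(\tau)}\ge e^{\Gamma(x)}\Big(1-C\Big(s+\ell^2r+\frac{\varepsilon^2}r\Big)\Big).$$
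By (a), $\ell^2r+\varepsilon^2/r\lesssim\varepsilon\le\omega_0$. So we may take logarithms and let $s\downarrow0$. ∎

### 5.3. Regularity of the updated boundary

**Lemma 5.5.** *Let $N\ge2$ and $\rho_0>K(N,d,d')\beta$, with $K$ sufficiently large. Let $H$ be as in Lemma 5.4. Then $u^H$ and $A^H$ are $C^{N+1}$ in $(x,c)$ on $\{c\le H(x)\}$. On the strip $0\le H(x)-c\le\delta$,*
$$|D^ju^H|\lesssim\pi\,\delta^{2-j},\qquad |D^jA^H|\lesssim\delta^{1-j},\qquad 0\le j\le N+1.$$
*Moreover, $\|D^j\mathcal N(H)\|\lesssim\delta^{1-j}$ for $1\le j\le N$.*

*Proof.* Let $(u,f,p,\mu)$ stand for either $(u^H,\pi-e^c,\pi,\delta^2)$ or $(A^H,1,1,\delta)$. On $\Omega=\{c<H(x)\}$, all derivatives of $f$ are $\lesssim p$. On the strip we have $|u|\lesssim\mu p$. This follows from Lemmas 5.2 and 5.3 and from $A^H(x,c)\le A^\Gamma(x,c-\varepsilon)$.

For small $\nu>0$ put $\mathcal L_\nu=\mathcal L+\nu\Delta_{x,c}$, and solve
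$$(\rho-\mathcal L_\nu)u_\nu=f\ \text{ in }\Omega,\qquad u_\nu=0\ \text{ on }\partial\Omega.$$
In the coordinates $(x,H(x)-c)$, the equation for $u_\nu/p$ is uniformly elliptic in a half-space. Its coefficients and data have bounded derivatives of all orders, and its zeroth-order coefficient is at least $\rho_0/2$. By Schauder theory [22], it has a solution with bounded derivatives of all orders. Put
$$M_j=\sup_\Omega\frac{|D^ju_\nu|}{p},\qquad R_j=1+\sum_{i<j}M_i,\qquad \mu_\nu=\mu+\sup_{\rm strip}\frac{|u_\nu|}p .$$
The maximum principle gives $M_0\lesssim1$. Below, $1\le j\le N+2$, and all constants are independent of $\nu$ and $\delta$.

*Step 1: Reduction to the boundary.* Let $Q=|D^ju_\nu|$, $P=|\sigma^\top\nabla_xD^ju_\nu|$ and $P'=|\sigma^\top\nabla_xQ|\le P$. Differentiate the equation $j$ times. Since $\operatorname{tr}(\partial_ia\,D^2w)=2\operatorname{tr}(\partial_i\sigma\,\sigma^\top D^2w)$ for any $w$, we obtain
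$$|(\mathcal L_\nu-\rho)D^ju_\nu|\le K\big(\|D\sigma\|P+\beta Q\big)+CR_jp .$$
Here $K$ depends only on $j,d,d'$ and may change from line to line. Where $Q>0$, the inequality $P^2-P'^2\ge(P-P')^2$ gives
$$(\mathcal L_\nu-\rho)Q\ge\frac{P^2-P'^2}{2Q}-K\big(\|D\sigma\|P+\beta Q\big)-CR_jp\ge-K\big(\|D\sigma\|P'+\beta Q\big)-CR_jp .$$
Thus the bounded function $\bar Q=Q/p$ satisfies
$$\mathcal L_\nu\bar Q+C|D\bar Q|\ge(\rho_0-K\beta-C\nu)\bar Q-CR_j .$$
The maximum principle for bounded functions yields $M_j\le\sup_{\partial\Omega}\bar Q+CR_j$.

*Step 2: The boundary estimate.* Fix $x_0$. On $\mathcal C=B_1\times(0,1)$ define
$$\tilde u(z,r)=u_\nu\big(x_0+\delta z,\ H(x_0+\delta z)-\delta r\big)/p(x_0),\qquad m_i=\mu+\|\tilde u\|_{C^i(\mathcal C)} .$$
Multiplied by $\delta^2$, the equation becomes a degenerate elliptic equation for $\tilde u$. By $\delta$-regularity, its coefficients have bounded derivatives of all orders. Its right side and all derivatives of the right side are $O(\delta^2)$. By Lemma 5.4(a), the coefficient of $\partial_r^2$ is $\gtrsim1$.

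Let $\mathcal P$ be the second-order part of this operator. Let $\chi(z)$ be a cutoff in $B_1$ with $\chi(0)=1$ and $0\le\chi\le1$. For $|\alpha|=j-1$, the function $\psi=\chi\,\partial_z^\alpha\tilde u$ vanishes for $r=0$ and for $|z|=1$, and $|\mathcal P\psi|\lesssim m_j$. For any $t\in(0,1)$, the maximum principle on $\{0<r<t\}$ gives
$$|\psi|\le m_{j-1}\,r/t+Cm_j\,r(t-r).$$
This bounds $\partial_r\partial_z^\alpha\tilde u(0,0)$. Pure $z$-derivatives vanish at $r=0$. The equation expresses each derivative containing $\partial_r^2$ through derivatives with fewer $\partial_r$. Consequently,
$$|D^j\tilde u(0,0)|\lesssim t\,m_j+m_{j-1}/t .$$

Interpolation gives $m_{j-1}\le t^2m_j+C_t\mu_\nu$. Combined with the chain rule, interpolation also gives $m_j\lesssim\delta^jM_j+\mu_\nu$. Returning to the variables $(x,c)$, we find
$$\sup_{\partial\Omega}\bar Q\le CtM_j+C_t\,\mu_\nu\delta^{-j}.$$
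Choose $t$ small and use Step 1. By induction on $j$, $M_j\lesssim1+\mu_\nu\delta^{-j}$.

*Step 3: Conclusion.* Since $\mu_\nu\lesssim1$, the bound on $M_2$ is uniform in $\nu$. Itô's formula gives $|u_\nu-u|\lesssim\nu M_2\,p$, so $\limsup_{\nu\to0}\mu_\nu\lesssim\mu$. As $\mu\ge\delta^2$, it follows that $m_{N+2}\lesssim\mu$ for small $\nu$. The Arzelà–Ascoli theorem gives the claims on $u^H$ and $A^H$.

By Lemma 5.4(b), $-\partial_cA^H(x,H(x))\gtrsim1$. Hence (4.2) is a limit, and
$$e^{\mathcal N(H)(x)}=\frac{\partial_cU^H}{\partial_cA^H}(x,H(x))=e^{H(x)}+\frac{\partial_cu^H}{\partial_cA^H}(x,H(x)). \tag{5.5}$$
So the derivatives of $e^{\mathcal N(H)-H}-1$ of order $j\le N$ are $\lesssim\delta^{1-j}$. The function $\mathcal N(H)-H$ is bounded by Lemma 5.4(c), and the last claim follows. ∎

### 5.4. Proof of Theorem 3.5

*Step 1: $|D^2v|\lesssim\pi+e^c$.* Let $|x-x'|\le1$, $\tau=\tau^\Gamma_{x,c}$, $\tau'=\tau^\Gamma_{x',c}$ and $\vartheta=\tau\wedge\tau'$. Since $J(x,c;\tau')\le J(x,c;\tau)$,
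$$0\le v(x',c)-J(x',c;\tau)\le\mathbb E\int_\tau^{\tau'}e^{-\rho t}\big(\pi(X^{x'}_t)-\pi(X^x_t)\big)dt,$$
where the integral is oriented.

Condition on time $\vartheta$, and write $z=X^x_\vartheta$ and $z'=X^{x'}_\vartheta$. One of these points lies in $\{\Gamma\le c\}$. By Lemma 5.2, the remaining discounted lifetime of the other is $\lesssim|z-z'|$. By both parts of Lemma 5.1, the right side above is therefore
$$\lesssim\mathbb E\big[e^{-\rho\vartheta}(\pi(z)+\pi(z'))|z-z'|^2\big]\lesssim\pi(x)|x-x'|^2 .$$
Together with $|D_x^2J|\lesssim\pi$, this gives $D_x^2v\le C\pi I$.

Next, $\partial_cv=-e^cA^\Gamma$, so $|\partial_c^2v|\lesssim e^c$ by Lemma 5.2. As a supremum of the functions $J$, the value also satisfies $D^2v\ge-C(\pi+e^c)I$ jointly in $(x,c)$. These three bounds prove the claim. The martingale property, applied at points of twice differentiability, now gives $(\rho-\mathcal L)v=\pi-e^c$ almost everywhere on $\{\Gamma>c\}$.

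*Step 2: $\Gamma$ is within $o(\delta)$ of an affine function on every ball of radius $\delta$, uniformly in the centre.* Take any points $x_i$ and any $\delta_i\downarrow0$. Put $c_i=\Gamma(x_i)$ and
$$S_i(z)=\frac{\Gamma(x_i+\delta_iz)-c_i}{\delta_i},\qquad w_i(z,t)=\frac{v(x_i+\delta_iz,\ c_i+\delta_it)}{e^{c_i}\delta_i^2}.$$
Along a subsequence, $S_i\to S$ locally uniformly and $w_i\to w$ in $C^1_{\rm loc}$. We may also assume that $\sigma(x_i)\to\bar\sigma$, $\theta(x_i)\to\bar\theta$ and $1-\pi(x_i)e^{-c_i}\to\mu$. It suffices to show that $S$ is affine.

Let $E$ be the range of $\bar\sigma$. Give it the inner product for which $\frac12\operatorname{tr}(\bar\sigma\bar\sigma^\top D^2)$ is the Laplacian $\Delta_E$. The limits have the following properties.

- $S$ is convex and Lipschitz, and grows at rate at least one along $\bar\sigma\bar\theta\in E$.
- $w\ge0$, $D^2w$ is bounded, $w=0$ on $\{S\le t\}$, and $\Delta_Ew=\mu$ on $\{S>t\}$.
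- $P=-\partial_tw$ is continuous, $P\asymp(S-t)^+$, and $\Delta_EP=0$ on $\{S>t\}$.

By continuity, both equations hold on every leaf $z+E$ and for every $t$.

Fix a leaf and $t$, and suppose $\dim E\ge2$. Let $l_1,l_2$ be supporting affine functions of $S-t$ on the leaf. Both increase along $\bar\sigma\bar\theta$. The function $P$ is nonnegative and harmonic on the half-space $\{l_1>0\}$. Its boundary values are therefore integrable against the Poisson kernel, which decays like $|z|^{-\dim E}$. These values dominate a multiple of $l_2^+$, which is not integrable unless $l_2$ is constant on $\{l_1=0\}$. So the gradients of $l_1$ and $l_2$ are parallel.

Thus, on each leaf, $S$ is an increasing function of $\mathbf n\cdot z$ for a unit vector $\mathbf n\in E$ with $\mathbf n\cdot\bar\sigma\bar\theta>0$. This is trivially true if $\dim E=1$. The vector $\mathbf n$ is the same on all leaves, since the restrictions of $S$ to two leaves differ by a bounded function.

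Write $z=(z_E,z')$, with $z'$ in a complement of $E$. Then $\{S>t\}=\{\mathbf n\cdot z_E>\phi(z',t)\}$ for a continuous function $\phi$. On each leaf, the function
$$w-\tfrac\mu2\big((\mathbf n\cdot z_E-\phi)^+\big)^2$$
is $C^1$, harmonic on one side of a hyperplane and zero on the other. Hence it is harmonic everywhere and vanishes identically. In particular $\mu>0$.

For large $\mathbf n\cdot z_E$, a second difference of $w$ in $(z',t)$ equals $-\mu\,\mathbf n\cdot z_E$ times the same second difference of $\phi$, plus a term independent of $z_E$. Since $D^2w$ is bounded, all second differences of $\phi$ vanish. So $\phi$ is affine, and therefore $S$ is affine.

*Step 3: Improvement by policy iteration.* Put $N=6n+6$, and let $K_n$ be the constant of Lemma 5.5 for this $N$. In this step, $S_\delta$ uses a kernel with vanishing moments of orders $1,\dots,N-1$. Let
$$\mathcal E(\delta)=\sup_{\delta'\le\delta}\|S_{\delta'}\Gamma-\Gamma\| .$$
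By Step 2, $\mathcal E(\delta)=o(\delta)$.

Suppose that $\mathcal E(\delta)\le\omega\delta$ with $\omega\le\omega_0$ and $\delta\le1$. Put $H=S_\delta\Gamma$. Lemma 5.4, with $r=\sqrt\omega\,\delta$, gives $\|\Gamma-\mathcal N(H)\|\lesssim\omega^{3/2}\delta$. Lemma 5.5 gives $\|D^N\mathcal N(H)\|\lesssim\delta^{1-N}$. Splitting $\Gamma$ into $\mathcal N(H)$ and $\Gamma-\mathcal N(H)$, we obtain
$$\mathcal E(t\delta)\le C\delta\,(\omega^{3/2}+t^N),\qquad 0<t\le1 .$$
Choose $t=\omega^{1/(4n+4)}$, so that $t^N=\omega^{3/2}=\omega\,t^{2n+2}$. If $\omega$ is so small that $2Ct\le1$, then
$$\mathcal E(t\delta)\le(t^{2n}\omega)(t\delta).$$

We can therefore iterate $(\delta,\omega)\mapsto(t\delta,t^{2n}\omega)$. This gives scales $\delta_i\downarrow0$ with $\omega_i\asymp\delta_i^{2n}$, $\mathcal E(\delta_i)\lesssim\delta_i^{2n+1}$ and $\delta_{i+1}\gtrsim\delta_i^{3/2}$. Since $\mathcal E$ is monotone, $\mathcal E(\delta)\lesssim\delta^{(4n+2)/3}$. This exponent exceeds $n$.

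Finally, convolutions commute, so
$$S_{\delta/2}\Gamma-S_\delta\Gamma=S_{\delta/2}(\Gamma-S_\delta\Gamma)-S_\delta(\Gamma-S_{\delta/2}\Gamma).$$
The derivatives of order $j$ of this function are $\lesssim\delta^{-j}\mathcal E(\delta)$. For $j\le n$, these bounds are summable over dyadic $\delta$. The derivatives of $S_1\Gamma$ of positive order are bounded, and the theorem follows. ∎

### 5.5. Proof of Theorem 4.1

Here $\beta=0$, so $\Gamma$ is smooth with bounded derivatives of all positive orders. By Assumption 3.2 it takes every real value. Choose $x_0$ with $g_\lambda(x_0)<1$, and put $c_0=\Gamma(x_0)$. For small $\eta>0$ let
$$\bar H(x)=\Gamma(x)+\eta\big(1-e^{-|x-x_0|^2}\big).$$
Lemma 5.5 applies to $\bar H$ with $\delta=1$.

On $O=\{\bar H>c_0\}$, consider $w=(v-u^{\bar H})(\cdot,c_0)\ge0$. It is locally $C^{1,1}$ up to the boundary, it vanishes at $x_0\in\partial O$, and
$$(\mathcal L-\rho)w=(\pi-e^{c_0})\mathbf 1_{\{\Gamma\le c_0\}}\le0\quad\text{a.e. in }O.$$
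The inequality is strict on the open set $\{\Gamma<c_0<\bar H\}$. This set has $x_0$ in its closure. Indeed, since $d\ge2$, the hypersurface $\{\Gamma=c_0\}$ contains other points arbitrarily close to $x_0$, and $\bar H>c_0$ at those points.

By the strong maximum principle and Hopf's lemma [17], the inward normal derivative of $w$ at $x_0$ is positive. On the other hand, $\nabla_xv(x_0,c_0)=0$ and $u^{\bar H}(x,\bar H(x))\equiv0$. Hence, for some $\mu>0$,
$$\nabla_xu^{\bar H}(x_0,c_0)=-\mu\nabla\Gamma(x_0),\qquad \partial_cu^{\bar H}(x_0,c_0)=\mu .$$

Now let $H=\bar H+t$ with $t>0$, so that $H>\Gamma$. We have
$$u^H(x,c)=u^{\bar H}(x,c-t)-(e^c-e^{c-t})A^{\bar H}(x,c-t).$$
By continuity, there is $t_0>0$ such that, for all small $t$,
$$\partial_{\mathbf e}u^H(x_0,c)<0<\partial_cu^H(x_0,c)\qquad\text{for }c_0-t_0\le c\le H(x_0).$$

Define $y_1<g_\lambda(x_0)$ by $c(y_1)=c_0-t_0$. By (3.1), $\partial_yV^\lambda_{g_0}=u^H(x,c(y))$. So both rules are triggered at $x_0$, and neither finds a zero in $[y_1,g_0(x_0))$. Later steps cannot raise the boundary, so $g_k(x_0)\le y_1$ for all $k\ge1$.

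Such a policy, started at $(x_0,1)$, has $\tau(z)=0$ for $z>y_1$. By (5.2), it loses at least
$$\int_{y_1}^{g_\lambda(x_0)}v(x_0,c(z))\,dz>0.\qquad∎$$

### 5.6. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Write $H-\Gamma=S_\delta(F-\Gamma)+(S_\delta\Gamma-\Gamma)$. By Theorem 3.5 and $\delta^n=\varepsilon$,
$$\|H-\Gamma\|\lesssim\varepsilon,\qquad \|\nabla(H-\Gamma)\|\lesssim\varepsilon/\delta .$$
For small $\varepsilon$, the function $H$ is $\delta$-regular and $\varepsilon/\delta$ is small. Lemma 5.4(c), with $r=\delta$, gives $\Gamma-\mathcal N(H)\lesssim\varepsilon^2/\delta=\varepsilon^{2-1/n}$. Finally, $2-1/n>q$. ∎

*Proof of Theorem 4.3. Step 1: The safeguard.* Let $v_m\le v$ be the optimal value when exercise is restricted to Poisson times of rate $m$. Since $\pi>0$, delaying any stopping time to the next Poisson time costs at most $e^c/m$. So $v-v_m\le e^c/m$.

The restricted problem is a Markov decision problem with discount factor $m/(m+\rho)$. Each step of Howard's algorithm does at least as well as a step of value iteration [29], and never stopping loses at most $e^c/\rho$. At the end of epoch $m$ we therefore have
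$$0\le v-w\le e^c\Big(\frac1m+\frac1\rho\Big(\frac m{m+\rho}\Big)^{m^2}\Big)\lesssim\frac{e^c}m .$$
If $w(x,c)>0$, then $c<\Gamma(x)$. Conversely, for large $m$, Lemma 5.2 gives $w(x,c)>0$ whenever $c\le\Gamma(x)-Cm^{-1/2}$. The first $m$ epochs take $O(m^3)$ evaluations. Hence
$$0\le\Gamma-G_k\lesssim(k+1)^{-1/6}.$$
It follows that $\Gamma_k\le\Gamma_{k+1}\le\Gamma$ and $e_k:=\|\Gamma-\Gamma_k\|\lesssim(k+1)^{-1/6}$.

*Step 2: Entry into the fast regime.* Call round $k$ *good* if $e_k\le\varepsilon_k\le\varepsilon_*$. In a good round, the test in line 4 succeeds because $0\le\Gamma_{k+1}-\Gamma_k\le e_k$. Theorem 4.2 gives $e_{k+1}\le\varepsilon_k^q=\varepsilon_{k+1}$. So all later rounds are good.

We claim that some round is good. Choose $k_0$ such that $e_{k+1}\le\frac12(k+1)^{-1/7}\le\varepsilon_*$ for $k\ge k_0$. If the test fails in a round $k\ge k_0$, then round $k+1$ is good. Otherwise all tests from $k_0$ on succeed. Since $e_k\to0$, we then have
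$$e_k\le\sum_{i\ge k}\varepsilon_i\le2\varepsilon_k$$
for large $k$, and Theorem 4.2 makes round $k+1$ good.

*Step 3: The bounds.* Let $k_1$ be a good round. Since $\varepsilon_{k_1}\le1/2$, we have $\varepsilon_k\le\eta_k$ for $k\ge k_1$. Theorem 4.2 gives $\|H_k-\Gamma\|\lesssim\eta_k$. The map $H\mapsto g^H$ is Lipschitz with constant $1+\rho\kappa/\lambda$. The bounds on the values follow from Lemma 5.3, from (3.1), and from $e^{c(z)}\le\rho\kappa+\lambda$. Neither $\Gamma$ nor Algorithm 1 involves $\lambda$ or $\kappa$. ∎

### 5.7. Proof of Theorem 4.5

By Minkowski's inequality and the condition on $\mathcal L(\pi^2)$, the first output of the simulator has second moment $\lesssim\pi(x)^2$. The second output is bounded. We measure errors in $U^H$ relative to $\pi(x)$. A median of means then estimates either expectation to accuracy $\eta$, with failure probability $\zeta$, from $O(\eta^{-2}\log(1/\zeta))$ paths. We take $\zeta$ to be a sufficiently high power of $\varepsilon$. With probability at least $1-\varepsilon$, all the estimates below then succeed.

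*Step 1: Locality and schedules.* For $p\in\{1,\pi\}$ and small $\alpha>0$, the process
$$e^{-\rho t}p(X^x_t)\exp\big(\alpha(1+|X^x_t-x|^2)^{1/2}\big)$$
is a supermartingale. Stop it on leaving $B_D(x)$. It follows that changing $H$ outside $B_D(x)$ changes $U^H(x,c)/\pi(x)$ and $A^H(x,c)$ by $O(e^{-\alpha D})$. Choose $D=O(\log(1/\varepsilon))$ so that this error is at most $\varepsilon^3$.

Use Theorem 4.2 with $q=3/2$, decreasing $\varepsilon_*$ if necessary. Choose tolerances with
$$\varepsilon_{k+1}=\varepsilon_k^{3/2},\qquad \varepsilon_{\bar k}=\varepsilon,\qquad \varepsilon_0\in(\varepsilon_*^{3/2},\varepsilon_*].$$
Then $\bar k=O(\log\log(1/\varepsilon))$. Put $R_k=R+(\bar k+1-k)(D+2)$. We construct functions $F_k$ with $|F_k-\Gamma|\le\varepsilon_k$ on $B_{R_k}$, and set $F_k=0$ outside this ball.

*Step 2: The first batch.* Fix a small constant $\eta$, and choose $D_0$ so that the locality error is at most $\eta^2$. By the Arzelà–Ascoli theorem, there is a finite family of Lipschitz functions $f$, with $f(0)=0$, that approximates every $\Gamma(x+\cdot)-\Gamma(x)$ within $\eta$ on $B_{D_0}$. The family depends only on $\eta$, $D_0$ and the Lipschitz bound.

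At a point $x$, test the rules "stop when $f(X_t-x)\le-2\eta$". For each rule, $\log(U/A)\le\Gamma(x)$, and both $A$ and $U/\pi(x)$ are bounded below by a positive constant depending on $\eta$. For an approximating $f$, locality and Lemmas 5.2 and 5.3 give $A\gtrsim\eta$ and $J(x,\Gamma(x);\tau)\ge-C\pi(x)\eta^2$. So the largest logarithmic ratio is within $C\eta$ of $\Gamma(x)$.

Estimate these ratios on a grid of mesh $\eta$ covering $B_{R_0}$, and extend the maximum as a piecewise constant function. For $\eta$ small in terms of $\varepsilon_*$, this gives $F_0$. The cost is polylogarithmic in $1/\varepsilon$.

*Step 3: One round.* Let $\delta=\varepsilon_k^{1/n}$ and $H=S_\delta F_k$. For the analysis, let $\tilde F$ equal $F_k$ on $B_{R_k}$ and $\Gamma$ elsewhere, and put $\tilde H=S_\delta\tilde F$. Theorem 4.2 gives $\|\mathcal N(\tilde H)-\Gamma\|\le\varepsilon_{k+1}/2$. At points of $B_{R_{k+1}+1}$, simulating $H$ in place of $\tilde H$ causes a bias of at most $\varepsilon^3\le\delta^3\varepsilon_{k+1}$.

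Estimate each expectation in line 2 of Algorithm 2 to accuracy $\delta^3\varepsilon_{k+1}$. Both functions vanish at the level $H(x)$, so we have $2n+2$ nodes with spacing $\delta^2$. By Lemma 5.5, the finite differences have truncation error $O(\delta^{2n})=O(\varepsilon_k^2)$. Their sampling error is $O(\delta\varepsilon_{k+1})$.

At the boundary, $|\partial_cA^{\tilde H}|\asymp1$ and $|\partial_cU^{\tilde H}|\asymp\pi$. By (5.5), we therefore obtain $\mathcal N(\tilde H)$ at the grid points within $O(\varepsilon_k^2+\delta\varepsilon_{k+1})$. Piecewise polynomial interpolation of degree $2n$ preserves this bound, again by Lemma 5.5. For small $\varepsilon_*$ the bound is at most $\varepsilon_{k+1}/2$, which gives $F_{k+1}$.

*Step 4: Conclusion.* Since $\delta\ge\varepsilon^{1/n}$, each round uses
$$\lesssim R_0^d\,\delta^{-2d-6}\,\varepsilon_{k+1}^{-2}\log(1/\varepsilon)\le R_0^d\,\varepsilon^{-2-(2d+6)/n}\log(1/\varepsilon)$$
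paths. Because $(2d+6)/n<\gamma$, the total is at most $\varepsilon^{-2-\gamma}$ for small $\varepsilon$.

Return $H=S_\delta F_{\bar k}$ with $\delta=\varepsilon^{1/n}$. On $B_{R+D}$ it agrees with a function $\tilde H$ satisfying $\|\tilde H-\Gamma\|\lesssim\varepsilon$. Locality, Lemma 5.3 and (3.1) give the bound on the value. ∎

## 6. Conclusion

The one-sided boundary update of [10, 11] can converge to a suboptimal policy as soon as there are two factors. The same second-order information, used in both directions and combined with smoothing and a safeguard, gives global convergence of any order below two. It also gives a model-free method whose cost is close to the Monte Carlo rate. Our proofs rely on Assumption 3.2, which rules out singular and characteristic boundary points. Whether a superlinear rate survives at such points remains open.
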